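# The Price of Non-Stochastic Data in Estimation Using Threshold Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Okoroafor, Gupta, Kleinberg and Goh showed that, with one threshold query per sample, estimating the CDF of an adversarial sequence in $[n]$ takes only a constant factor more samples than estimating the CDF of an i.i.d. sequence. They asked what happens for metrics other than the Kolmogorov-Smirnov distance. We determine how much of their equivalence survives when the queries are still thresholds, but the error is the largest discrepancy over an arbitrary family of subsets of $[n]$.

The equivalence fails, and the worst-case loss is a power of exactly $4/3$. We construct a family of VC dimension one for which $O(\log n)$ i.i.d. samples suffice at every fixed accuracy, while an oblivious adversary forces $\Omega(\log^{4/3} n)$ samples. Conversely, if any family can be estimated to accuracy $1/100$ from $S$ i.i.d. samples, then it can be estimated to accuracy $\varepsilon$ against an adaptive adversary from $\tilde O(S^{4/3}/\varepsilon^3)$ samples.

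## 1 Introduction

A threshold query reveals whether a sample is at most a chosen value. It is the feedback a seller receives on posting a price. Okoroafor et al. (2023) proved that, with one such query per sample, the empirical CDF of any sequence in $[n]$ can be estimated to within $\varepsilon$ from $O(\log(n)/\varepsilon^3)$ samples. For $n>1/\varepsilon$ this is optimal even for i.i.d. data. So the assumption of independent, identically distributed samples is worth only a constant factor.

A CDF records the frequencies of the sets $\{1,\ldots,i\}$. An analyst may instead want the frequencies of the sets in some other family $\mathcal H$, such as unions of price bands. This changes the problem in two ways.

1. A set can have many boundaries, and each query inspects only one of them.
2. Boundaries in distant parts of $[n]$ can be related, so samples in one region can reveal where to query in another.

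The question we study is: *if the frequencies of all sets in $\mathcal H$ can be estimated from $S$ i.i.d. samples, how many samples may be needed when the data are non-stochastic?* At constant accuracy, the answer is $S^{4/3}$ up to logarithmic factors. The lower bound (Theorem 6.1) uses a sequence that is fixed in advance. The upper bound (Theorem 5.2) holds for every family and every adaptive adversary, and has no further dependence on $n$ or $\mathcal H$.

### 1.1 Relation to CDF estimation

Our hard family shares two basic parameters with the family of thresholds. Its VC dimension is one, and its i.i.d. sample complexity at small constant accuracy is $\Theta(\log n)$. Nevertheless its non-stochastic sample complexity is $\tilde\Theta(\log^{4/3}n)$.

If every set has at most $V$ boundaries, one can estimate the CDF to within $\varepsilon/V$ and read off all the frequencies. This costs $O(V^3\log(n)/\varepsilon^3)$ samples, which for our family is of order $S^{5/2}$. Reaching the exponent $4/3$ therefore requires a different algorithm.

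### 1.2 Techniques

In the lower bound, the data arrive in $k^2$ phases. The samples of a phase can be classified only with a key of $k^4$ bits, and each bit takes about $k^2$ queries to learn. The location of later samples reveals the key cheaply, but by then the phase is over. The adversary can thus delay the algorithm for about $k^8$ rounds. With i.i.d. data no information arrives too late, and about $k^6$ rounds suffice.

For the upper bound, we first extract three facts from the existence of a stochastic algorithm. Ignoring logarithms:

- Each set has $O(\sqrt S)$ boundaries.
- Each set can be named with $S$ bits.
- Any $v$ boundaries in distinct cells of a known partition can be approximately described with $S/v^2+S^{1/3}$ bits.

A perceptron that receives $O(\sqrt S/v)$ such descriptions can track any set, in almost every round, on all but $v$ cells of a changing partition. Estimating functions with $v$ jumps costs about $v^2$ samples per bit of description. So the tracked part and the remainder cost about

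$$v^2\cdot\frac{\sqrt S}{v}\Big(\frac S{v^2}+S^{1/3}\Big)\qquad\text{and}\qquad v^2S$$

samples, respectively. We chain over the scales $S^{1/6}\le v\lesssim\sqrt S$ and pay for the remainder only at the last scale. Every term is then $O(S^{4/3})$.

### 1.3 Related work

Meister and Nietert (2021) introduced non-stochastic estimation with threshold queries, building on the noisy binary search of Karp and Kleinberg (2007). The closest work to ours is that of Okoroafor et al. (2023). From it we borrow the method used at each single scale: query at quantiles of multiplicative weights, bracket the unknown values, and use importance weighting. We also borrow two devices from its lower bound, namely hiding one atom in each block and placing mass at the two extremes. Castiglioni et al. (2026) study a different extension, to multivariate CDFs with i.i.d. data.

Foster et al. (2022) and Chen and Rakhlin (2025) give general bounds for adversarial interactive problems in terms of convexified decision-estimation coefficients. Their upper and lower bounds differ by the logarithm of the number of decisions or constraints. Here the class of distributions is already convex, and that logarithm can be as large as $S$, so our question lies inside this gap. Alon et al. (2021) separate adaptive from oblivious adversaries for subsampling a stream. In their model, unlike ours, a fixed sequence is no harder than an i.i.d. one.

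Three further ideas have earlier sources. Turning a mistake-bounded learner into a small set of experts is due to Ben-David et al. (2009). Trees of exponential-weights learners with partial feedback appear in Cesa-Bianchi et al. (2017). Using inner products to pass from covers of vectors to covers of functionals is in the spirit of work on entropy duality (Bourgain et al., 1989).

## 2 Threshold Query Model for Set Families

Let $\mathcal H$ be a family of subsets of $[n]$ containing some set other than $\emptyset$ and $[n]$. We identify sets with their indicator functions. For distributions $\mu,\nu$ on $[n]$, let
$$d_{\mathcal H}(\mu,\nu)=\max_{h\in\mathcal H}|\mu(h)-\nu(h)|,$$
and let $d_{KS}(\mu,\nu)$ be the largest difference between their CDFs.

The algorithm knows $\mathcal H$ and the horizon $T$. In round $t$, a sample $x_t\in[n]$ and a query $q_t\in[n]$ are chosen simultaneously, and the algorithm observes $\mathbf 1(x_t\le q_t)$. At the end it outputs a number $G(h)$ for every $h\in\mathcal H$. We compare two quantities.

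1. The *stochastic sample complexity* $S_{\mathcal H}(\varepsilon)$ is the least $T$ for which some algorithm, given i.i.d. samples from any $\mu$, achieves $\max_h|G(h)-\mu(h)|\le\varepsilon$ with probability at least $3/4$.
2. The *non-stochastic sample complexity* $A_{\mathcal H}(\varepsilon)$ is the least $T_0$ such that, for every $T\ge T_0$, some algorithm achieves $\max_h|G(h)-\frac1T\sum_th(x_t)|\le\varepsilon$ with probability at least $3/4$ against every adversary. The adversary may choose $x_t$ using the history of the first $t-1$ rounds.

Both of our bounds use the following change of measure. The *padding* $\mu^\circ$ of $\mu$ draws from $\mu$ with probability $1/2$, and outputs each of $1$ and $n$ with probability $1/4$.

**Lemma 2.1.** Suppose $d_{KS}(\mu,\nu)\le\eta$. Let an algorithm make $\tau$ queries to i.i.d. samples, and let $E$ be an event determined by its random bits and the answers. Then
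$$\Pr\nolimits_{\mu^\circ}(E)^2\le \Pr\nolimits_{\nu^\circ}(E)\,e^{4\tau\eta^2/3}.$$

*Proof.* The query $n$ is uninformative. Any other query returns 1 with probabilities $a,b\in[\frac14,\frac34]$ under $\mu^\circ,\nu^\circ$, where $|a-b|\le\eta/2$. Under $\nu^\circ$, the likelihood ratio of the answer has conditional second moment
$$1+\frac{(a-b)^2}{b(1-b)}\le1+\frac43\eta^2 .$$
The likelihood ratio of the whole run therefore has second moment at most $e^{4\tau\eta^2/3}$. Apply Cauchy-Schwarz. ∎

## 3 Using the Stochastic Algorithm to Bound Covering Numbers

In Sections 3–5 we fix $\mathcal H$ and write $S=S_{\mathcal H}(1/100)\ge1$. Complementing a set does not change either estimation problem, so we assume $h(1)=0$ for all $h\in\mathcal H$.

### 3.1 Packing distributions

**Lemma 3.1.** If $\mu_1,\ldots,\mu_m$ satisfy $d_{KS}(\mu_i,\mu_j)\le\eta$ and $d_{\mathcal H}(\mu_i,\mu_j)>1/25$ for all $i\ne j$, then $m\le\frac{16}9e^{4S\eta^2/3}$.

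*Proof.* Let $E_i$ be the event that the stochastic algorithm's output is within $1/100$ of $\mu_i^\circ$ on all of $\mathcal H$. The paddings are more than $1/50$ apart, so these events are disjoint. By Lemma 2.1, each has probability at least $\frac9{16}e^{-4S\eta^2/3}$ under $\mu_1^\circ$. ∎

### 3.2 Covering boundary vectors

A *jump* of a function $f$ on $[n]$ is an index $i$ with $f(i)\neq f(i+1)$. The *boundary vector* of $h$ is $c_h(i)=h(i+1)-h(i)$ for $i\in[n-1]$. It determines $h$. For $r\in\mathbb R^{n-1}$, put
$$V=\max_h\|c_h\|_1,\qquad \|r\|_{\mathcal H}=\max_h|\langle c_h,r\rangle|.$$

A vector with $\|r\|_1\le1$ defines two distributions $\mu_r^+$ and $\mu_r^-$. If $r(i)>0$, then $\mu^+_r$ receives mass $|r(i)|$ at $i+1$ and $\mu^-_r$ receives it at $i$. If $r(i)<0$, the two locations are exchanged. Both distributions put their remaining mass at 1. Then
$$\mu_r^+(h)-\mu_r^-(h)=\langle c_h,r\rangle,\qquad d_{KS}(\mu_r^+,\mu_r^-)=\|r\|_\infty. \tag{1}$$

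**Lemma 3.2.** Let $R$ be a subset of the $\ell_1$ unit ball. Suppose that $\{\mu_r^+:r\in R\}$ and $\{\mu_r^-:r\in R\}$ each have $d_{KS}$-diameter at most $\eta$. Then $R$ can be split into at most $4e^{3S\eta^2}$ classes of $\|\cdot\|_{\mathcal H}$-diameter at most $1/6$.

*Proof.* In each of the two sets, take a maximal subset whose pairwise $d_{\mathcal H}$-distances exceed $1/25$. Classify $r$ by the members of these subsets nearest to $\mu_r^+$ and $\mu_r^-$. Lemma 3.1 bounds the number of classes. By (1), each class has diameter at most $4/25<1/6$. ∎

A *partition* always means a partition of $[n]$ into intervals, called *cells*. Its *cuts* are the right endpoints of the cells, other than $n$. A *$v$-probe* of a partition is a vector in $\{0,\pm1\}^{n-1}$ with exactly $v$ nonzero entries, whose indices lie in distinct cells.

**Proposition 3.3.**

(a) $V\le4\sqrt S$.

(b) $\ln|\mathcal H|=O(S\log 2S)$.

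(c) Let $v$ be a power of two and let $M\ge2$. The $v$-probes of a partition with at most $M$ cells can be split into $\exp(O(S/v^2+S^{1/3}\ln M))$ classes of $\|\cdot\|_{\mathcal H}$-diameter at most $v/6$.

*Proof.* (a) Take $h$ with $V$ jumps and let $r=c_h/V$. By (1), $d_{\mathcal H}(\mu_r^+,\mu_r^-)=1$ and $d_{KS}(\mu_r^+,\mu_r^-)=1/V$. Lemma 3.1 with $m=2$ gives $4S/(3V^2)\ge\ln(9/8)$, so $V^2\le 12S$.

(b) Consider a subfamily whose boundary vectors have $\ell_1$-diameter at most $\rho$, and fix a member $h_0$. Apply Lemma 3.2 with $\eta=1$ to the vectors $r_h=(c_h-c_{h_0})/\rho$. Boundary vectors are integral, so any $h,h'$ in the same class satisfy
$$\|c_h-c_{h'}\|_1\le\|c_h-c_{h'}\|_2^2=\rho\,\langle c_h-c_{h'},r_h-r_{h'}\rangle\le\rho/3 .$$
Thus splitting into at most $4e^{3S}$ parts divides the diameter bound by three. Starting from $\rho=2V$, we reach singletons after $O(\log 2V)$ repetitions.

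(c) Let $p\le v$ be a power of two. For a probe $z$ with support $i_1<\cdots<i_v$, define its *signature* to be the list of cells containing $i_{v/p},i_{2v/p},\ldots,i_v$. There are at most $M^p$ signatures.

Fix a signature and a threshold $q$. Let $j$ be the number of listed cells strictly to the left of the cell containing $q$. At least $jv/p$ support indices are less than $q$, and at most $(j+1)v/p$ are at most $q$. Hence the CDFs of $\mu^+_{z/v}$ and $\mu^-_{z/v}$ at $q$ lie in $[j/p,(j+1)/p]$.

Lemma 3.2 therefore applies, with $\eta=1/p$, to the vectors $z/v$ of any one signature. In total we obtain at most $4M^pe^{3S/p^2}$ classes. Take $p$ to be the smaller of $v$ and the least power of two that is at least $S^{1/3}$. ∎

## 4 Perceptron Algorithm for Tracking Boundaries

Given a partition $P$, let $\overline f$ and $\underline f$ be the functions obtained by replacing $f$ on each cell by its maximum and its minimum there. Neither operation increases the number of jumps, because the new values form a subsequence of the old ones. Say that $g$ is *$v$-close to $h$ on $P$* if $\overline g-\overline h$ and $\underline g-\underline h$ each have at most $4v$ jumps.

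Suppose partitions $P_1,\ldots,P_T$, each with at most $M$ cells, are revealed one at a time. A *predictor* is a rule that maps $P_1,\ldots,P_{t-1}$ to a function $[n]\to\{0,1\}$ with at most $2V$ jumps.

**Theorem 4.1.** For each power of two $v$ there is a set $\mathcal E_v$ of predictors, with
$$\ln|\mathcal E_v|=O\Big(\frac{\sqrt S}v\Big(\frac S{v^2}+S^{1/3}\ln(MT)\Big)\Big),$$
that has the following property. For every $h\in\mathcal H$ and all $P_1,\ldots,P_T$, some predictor in $\mathcal E_v$ is $v$-close to $h$ on $P_t$ in all but at most $144V/v$ rounds $t$.

*Proof.* For every partition, fix a numbered list of representatives of the classes in Proposition 3.3(c). Let $N$ be the largest length of such a list. An *advice string* is an element of $\{0,\ldots,N\}^T$ with at most $144V/v$ nonzero entries. There are at most $(1+NT)^{144V/v}$ advice strings, which is within the claimed bound.

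Each advice string defines a predictor. The predictor keeps a vector $y$ in $C=\operatorname{conv}\{c_h:h\in\mathcal H\}$, starting from a fixed point of $C$. Let $\tilde y\in\{0,\pm1\}^{n-1}$ be the nearest-integer rounding of $y$. It has at most $2V$ nonzero entries. The prediction $g$ has $g(x)=1$ exactly when the last nonzero entry of $\tilde y$ at an index less than $x$ exists and equals $+1$. After round $t$, if the $t$-th advice symbol names a representative $z'$ for $P_t$, the predictor replaces $y$ by the Euclidean projection of $y+z'/6$ onto $C$. Otherwise $y$ is unchanged.

Fix $h$ and the partitions. We build a suitable advice string round by round. Call a cell of $P_t$ *bad* if it contains an index where $\tilde y$ and $c_h$ differ.

*Fewer than $v$ bad cells.* We give the symbol 0, and claim that $g$ is $v$-close to $h$. The remaining cells form at most $v$ runs of consecutive cells. Within a run, both $g$ and $h$ are constant up to the first jump of $h$, and they are equal after it. So $\overline g-\overline h$ has at most three constant pieces on the run: the cells before that jump, the cell containing it, and the cells after it. With the bad cells, there are fewer than $4v$ pieces. The same holds for $\underline g-\underline h$.

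*At least $v$ bad cells.* Choose an index of disagreement in each of $v$ bad cells. At these indices $|c_h(i)-y(i)|\ge1/2$, so their signs form a $v$-probe $z$ with $\langle c_h-y,z\rangle\ge v/2$. We give the number of its representative $z'$. Since $c_h,y\in C$,
$$\langle c_h-y,z'\rangle\ge \frac v2-2\|z-z'\|_{\mathcal H}\ge\frac v6 .$$
Using $\|z'\|_2^2=v$, we get
$$\|c_h-y-z'/6\|_2^2\le\|c_h-y\|_2^2-\frac v{36}.$$
Projection onto $C$ does not increase the distance to $c_h$. Initially $\|c_h-y\|_2^2\le4V$, so this case occurs at most $144V/v$ times. ∎

## 5 Randomized Algorithm Using Chaining

We choose partitions by a version of the quantile rule of Okoroafor et al. (2023).

**Lemma 5.1.** Let $Q$ be a random subset of $[n-1]$ of size at most $b$, and let $\delta>0$. There is a partition with at most $b/\delta$ cuts such that every cell $[x,x']$ satisfies $\Pr(Q\cap[x,x'-1]\ne\emptyset)\le\delta$.

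*Proof.* Scan from left to right, adding up $\Pr(i\in Q)$. Whenever the sum exceeds $\delta$, cut at the current index and reset the sum to zero. ∎

Let $v_0$ be the least power of two that is at least $4\sqrt S$, and let $v_j=2^{-j}v_0$. Define $J\ge2$ so that $v_{J-1}$ is the least power of two that is at least $S^{1/6}$. Then $J=O(\log 2S)$. Set
$$\delta=\frac\varepsilon{12J},\qquad M=\Big\lfloor\frac{2v_0J}\delta\Big\rfloor+1,\qquad B_j=\frac{600Jv_{j-1}^2}\delta,\qquad\lambda_j=\frac\delta{16B_j}.$$

The algorithm uses a tree whose leaves are the tuples in $\mathcal E_{v_1}\times\cdots\times\mathcal E_{v_{J-1}}\times\mathcal H$. Its nodes at depth $j$ are the prefixes of length $j$. In each round, a leaf supplies Boolean functions $g_1,\ldots,g_J$: the current predictions of its $J-1$ predictors, followed by its set $h$. We put $g_0=0$ and usually omit the round from the notation.

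**Algorithm 1 (chained multiplicative weights).** Give every node weight 1. For $t=1,\ldots,T$:

1. Let $a_t$ be the distribution of the leaf reached by descending from the root, choosing each child with probability proportional to its weight.
2. Apply Lemma 5.1 to the set of all jumps of $g_1,\ldots,g_J$, for a leaf drawn from $a_t$. This gives a partition $P_t$ with at most $M$ cells. Bars below refer to $P_t$.
3. For each leaf, let $j^*\in\{0,\ldots,J\}$ be largest such that, for all $1\le j\le j^*$, the functions $\overline g_j-\overline g_{j-1}$ and $\underline g_j-\underline g_{j-1}$ each have at most $6v_{j-1}$ jumps. Call these functions $\alpha_j$ and $\beta_j$ when $j\le j^*$. Put $\alpha_j=\beta_j=0$ when $j>j^*$.
4. For each $j$, apply Lemma 5.1 to the jumps of $\alpha_j$ and $\beta_j$ under $a_t$. This gives a partition $P_{t,j}$ with $m_j\le12v_{j-1}/\delta$ cuts. On $P_{t,j}$, let $u_j$ be the cellwise maximum of $\alpha_j$ and let $\ell_j$ be the cellwise minimum of $\beta_j$.
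5. Draw $j_t$ uniformly from $[J]$. Query a uniformly random cut $q_t$ of $P_{t,j_t}$, or query $n$ if it has no cuts.
6. For $f\in\{u_j,\ell_j\}$, set
$$\hat f=f(n)+\mathbf 1(j_t=j)\,Jm_j\,\big(f(q_t)-f(q_t+1)\big)\,\mathbf 1(x_t\le q_t),$$
omitting the second term if $q_t=n$.
7. Multiply the weight of each node $\sigma$ at depth $j\ge1$ by $\exp(\lambda_j\hat R_t(\sigma))$, where
$$\hat R_t(\sigma)=\mathbb E_{a_t}\Big[\sum_{i=j}^J(\hat u_i-\hat\ell_i)\ \Big|\ \text{the leaf extends }\sigma\Big].$$
Reveal $P_t$ to the predictors.

**Output.** For each $h$, form the leaf consisting of $h$ and the predictors that Theorem 4.1 provides for $h$ and $P_1,\ldots,P_T$. Let $G(h)$ be the time average of $\sum_j\hat u_j$ for this leaf.

**Theorem 5.2.** For every family $\mathcal H$ and every $\varepsilon\in(0,1)$, Algorithm 1 shows that
$$A_{\mathcal H}(\varepsilon)=O\Big(\frac{S^{4/3}}{\varepsilon^3}\log^5\frac{2S}\varepsilon\Big),\qquad\text{where } S=S_{\mathcal H}(1/100).$$
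The implied constant is absolute.

Appendix B contains the proof.

## 6 Lower Bound

**Theorem 6.1.** For every integer $k\ge3$ there is a family $\mathcal H_k$ of VC dimension one, on a domain with $\log n=\Theta(k^6)$, such that:

(a) $S_{\mathcal H_k}(\varepsilon)=O(k^6/\varepsilon^7)$ for all $\varepsilon\in(0,1)$.

(b) For every horizon $100\le T\le k^8/8$ and every algorithm, there is a fixed sequence on which the error exceeds $1/5$ with probability greater than $1/4$.

Consequently, for every fixed $\varepsilon\le1/5$,
$$A_{\mathcal H_k}(\varepsilon)\ge A_{\mathcal H_k}(1/5)\ge k^8/8=\Omega\big(S_{\mathcal H_k}(\varepsilon)^{4/3}\big).$$

The sets correspond to root-to-leaf paths in a tree of depth $k^2$ and degree $2^{k^4}$, and each edge contributes $k$ scattered points. The parameters make three stochastic tasks equally expensive.

1. Finding the subtrees with substantial mass takes $O(\log n)=O(k^6)$ queries.
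2. Finding the edges with substantial mass takes $O(k^2\cdot k^4)$ queries, because a fixed distribution has only a constant number of them.
3. Estimating the mass of a known path, which has $k^3$ points, takes $O((k^3)^2)$ queries.

An adversary can present the second task afresh at each of the $k^2$ levels. Appendix A gives the construction and the full proof.

Since the VC dimension is one, the empirical and population frequencies of i.i.d. data differ uniformly by $O(T^{-1/2})$ in expectation. The separation is therefore not caused by the different targets in the two definitions of Section 2.

## 7 Discussion and Open Problems

Theorems 5.2 and 6.1 identify $4/3$ as the exact exponent relating stochastic and non-stochastic estimation of set families from threshold queries. The exponent of $1/\varepsilon$ in Theorem 5.2 is also optimal. For thresholds with $n=\lceil\varepsilon^{-2}\rceil$, the bounds of Okoroafor et al. (2023) give $S=O(\log(1/\varepsilon))$ and $A_{\mathcal H}(\varepsilon)=\Omega(\varepsilon^{-3})$.

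We do not know whether the logarithmic factors in Theorem 5.2 are necessary. Algorithm 1 maintains an enormous tree, and we make no claim of computational efficiency. Our covering arguments use the integrality of boundary vectors, so the exponent for real-valued test functions remains open. So does the exponent when several simultaneous queries are allowed on each sample.

## A Proof of Lower Bound

### A.1 Family of sets

Let $K=2^{k^4}$. Consider the complete $K$-ary tree of depth $k^2$, whose nodes are strings over $[K]$. We count a node as its own ancestor.

Each internal node $u$ owns a *segment* $X_u$ of $2kK$ consecutive points. In lexicographic order, they are labeled
$$(u,i,a,b),\qquad i\in[k],\quad a\in[K],\quad b\in\{0,1\}.$$
The domain $[n]$ consists of all segments in depth-first preorder, followed by one extra point. Thus $\log n=\Theta(k^6)$. The segments in the subtree rooted at $u$ form an interval $I_u$, which is empty if $u$ is a leaf.

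The *marks* of the child $ua$ of $u$ are the points of
$$Y_{ua}=\{(u,i,a,1):i\in[k]\}.$$
Different nodes have disjoint marks, and neither $1$ nor $n$ is a mark. Let $h_w$ be the union of the marks of all non-root ancestors of $w$, so that $|h_w|\le k^3$. Define
$$\mathcal H_k=\{h_s: s\text{ is a leaf}\}.$$

Consider a mark of $w$ and a mark of $w'$. If $w$ is an ancestor of $w'$, every set containing the second also contains the first. If neither node is an ancestor of the other, no set contains both. Hence no pair is shattered, and the VC dimension is one.

### A.2 Review of noisy binary search

We use the following result of Karp and Kleinberg (2007). Suppose $N$ coins have unknown heads probabilities $p_1\le\cdots\le p_N$, and put $p_0=0$ and $p_{N+1}=1$. Given $\theta$ and $\eta$, one can use $O(\eta^{-2}\log(N+1))$ tosses to find, with probability at least $3/4$, an index $i$ such that $[p_i,p_{i+1}]$ intersects $[\theta-\eta,\theta+\eta]$.

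The valid indices are consecutive, so the median of $O(\log(1/\zeta))$ runs is valid with probability at least $1-\zeta$.

Let the samples be i.i.d. with CDF $F$. Take as coins all thresholds but the last in an interval $I$, and read the answer $i$ as the $(i+1)$-th point of $I$. We call this procedure $\mathrm{Search}(I,\theta,\eta)$. When it succeeds, its output belongs to every interval $[x,x']\subseteq I$ satisfying
$$F(x-1)+\eta<\theta<F(x')-\eta. \tag{2}$$

### A.3 Stochastic algorithm

*Proof of Theorem 6.1(a).* Let $\mu$ be any distribution and put $\gamma=\varepsilon/3$. We make $\mathrm{poly}(1/\gamma)$ calls to Search. At the cost of a factor $O(\log(1/\gamma))$ per call, all of them succeed with probability at least $19/20$.

*Stage 1.* Call $\mathrm{Search}([n],\theta,\gamma/4)$ for every multiple $\theta$ of $\gamma/4$ in $(0,1)$. By (2), the outputs meet every interval of mass greater than $\gamma$. Let $U$ consist of the root and the nodes whose segments contain an output. Then $|U|=O(1/\gamma)$, and:

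- if $\mu(X_u)>\gamma$, then $u\in U$;
- if $\mu(I_u)>\gamma$, then $u$ is an ancestor of a node of $U$.

This stage uses $O(k^6\gamma^{-3}\log(1/\gamma))$ samples.

*Stage 2.* Put $\eta=\gamma/(8k)$. For each $u\in U$, repeat the following $\lceil(4/\gamma)\ln(20/\gamma)\rceil$ times. Draw $\theta$ uniformly from $[0,1]$ and call $\mathrm{Search}(X_u,\theta,\eta)$. If the output is $(u,i,a,b)$, record the child $ua$.

Let $U'$ consist of $U$ and the recorded nodes, and put $p=|U'|=O(\gamma^{-2}\log(1/\gamma))$. Since $\log|X_u|=O(k^4)$, this stage uses $O(k^6\gamma^{-4}\log^2(1/\gamma))$ samples.

Suppose $\mu(Y_w)>\gamma$. The parent of $w$ then lies in $U$. The marks of $w$ with mass at least $4\eta$ have total mass at least $\gamma/2$. For each such mark $x$, the values of $\theta$ satisfying (2) with $x'=x$ form an interval of length at least $\mu(x)/2$, and these intervals are disjoint. So each repetition at the parent draws such a $\theta$ with probability at least $\gamma/4$, in which case a successful search records $w$.

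Fewer than $1/\gamma$ nodes have $\mu(Y_w)>\gamma$. All of them therefore lie in $U'$, apart from a further failure probability of $1/20$.

*Stage 3.* For each $w\in U'$ and each $x\in h_w$, estimate $\mu(x)=F(x)-F(x-1)$ using $m=\lceil10pk^3/\gamma^2\rceil$ fresh queries at each of the two thresholds. The errors are independent and centered, with variance at most $1/(2m)$.

Sum the estimates for $h_w$ in order of depth. By Kolmogorov's maximal inequality, the probability that some partial sum has error greater than $\gamma$ is at most
$$\frac{k^3}{2m\gamma^2}\le\frac1{20p}.$$
So with probability at least $19/20$, we know $\mu(h_u)$ to within $\gamma$ for every ancestor $u$ of a node of $U'$. This stage uses at most $2pk^3m=O(k^6\gamma^{-6}\log^2(1/\gamma))$ samples.

*Output.* For a leaf $s$, let $u$ be its deepest ancestor that is also an ancestor of a node of $U'$. Let $G(h_s)$ be the estimate of $\mu(h_u)$.

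If $u\ne s$, let $w$ be the next node on the path to $s$. Then $h_s\setminus h_u\subseteq Y_w\cup I_w$. By Stages 1 and 2, each of these two sets has mass at most $\gamma$. The error is therefore at most $3\gamma=\varepsilon$ for all $s$, with probability at least $17/20$. The total number of samples is $O(k^6/\varepsilon^7)$. ∎

### A.4 Completing the proof

*Proof of Theorem 6.1(b).* Divide the rounds into $k^2$ consecutive phases, each of length at most
$$\tau=\lceil T/k^2\rceil\le k^6/4 .$$
Let $\mu_{u,a,b}$ be uniform on $\{(u,i,a,b):i\in[k]\}$. For fixed $u$, each such distribution puts mass $1/k$ on each of the same $k$ consecutive blocks. Any two of them are therefore within $1/k$ in $d_{KS}$.

Choose a uniformly random leaf $s$. In *world $b$*, the samples of phase $j$ are drawn independently from $\mu^\circ_{u,a,b}$, where $u=s_1\cdots s_{j-1}$ and $a=s_j$. Couple the two worlds by using the same leaf, padding choices, indices $i$, and random bits for the algorithm.

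Call a query in phase $j$ a *hit* if it equals $(u,i,a,0)$ for some $i$. The points $(u,i,a,0)$ and $(u,i,a,1)$ are adjacent, so only a hit can be answered differently in the two worlds. If world 0 has no hit, the two runs have the same output.

We bound the probability of a hit in phase $j$ of world 0. Condition on $u$ and on the history before the phase. The key $a$ is still uniform on $[K]$. Let $E_a$ be the event that the phase includes a query of the form $(u,i,a,0)$, and let $\Pr_a$ denote probability when the key is $a$. Any run belongs to at most $\tau$ of these events, so $\sum_a\Pr_1(E_a)\le\tau$. Lemma 2.1 and Jensen's inequality give
$$\frac1K\sum_a\Pr\nolimits_a(E_a)\le\Big(\frac\tau K\,e^{4\tau/(3k^2)}\Big)^{1/2}\le\Big(\frac{k^6}4\,2^{-k^4}e^{k^4/3}\Big)^{1/2}\le\frac{k^3}2\,2^{-k^4/4}.$$
Summing over phases, the probability of any hit is at most $\frac12k^52^{-k^4/4}<1/100$.

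The empirical frequency of $h_s$ is zero in world 0. In world 1 it is distributed as $\mathrm{Binomial}(T,\frac12)/T$. By Chebyshev's inequality, it exceeds $2/5$ with probability at least $1-25/T\ge3/4$.

Thus, with probability greater than $1/2$, the two runs have the same output while the frequencies of $h_s$ differ by more than $2/5$. On that event at least one run has error greater than $1/5$. Hence in one of the two worlds the algorithm fails with probability greater than $1/4$. The samples do not depend on the queries, so averaging gives a fixed sequence with the same property. ∎

## B Proof of Theorem 5.2

*Proof.* Let $\mathbb E_t$ denote expectation conditional on the first $t-1$ rounds and on $x_t$. Everything in steps 1–4 of round $t$ is determined by the first $t-1$ rounds. The functions $\alpha_j,\beta_j,u_j,\ell_j$ take values in $\{0,\pm1\}$, have at most $6v_{j-1}$ jumps, and depend only on the length-$j$ prefix of the leaf.

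Let $N_j$ be the number of children of a node at depth $j-1$, and put $\Lambda_j=\ln(16JN_1\cdots N_j)$. We first prove accuracy under the assumption
$$T\ge\frac{\Lambda_j}{\delta\lambda_j}\qquad\text{for all }j\in[J], \tag{3}$$
and then determine when it holds.

**Brackets.** For each leaf put $w_j=u_j-\ell_j$. The sums of the $\alpha_j$ and of the $\beta_j$ telescope, so
$$\sum_j\ell_j\le\underline g_{j^*}\le g_{j^*}\le\overline g_{j^*}\le\sum_ju_j. \tag{4}$$
The width of this bracket is
$$\sum_jw_j=(\overline g_{j^*}-\underline g_{j^*})+\sum_j\big[(u_j-\alpha_j)+(\beta_j-\ell_j)\big].$$
Fix a point $x$ and draw a leaf from $a_t$. The first term is at most 1, and by the choice of $P_t$ it is nonzero at $x$ with probability at most $\delta$. The $j$-th summand is at most 4, and by the choice of $P_{t,j}$ it is nonzero at $x$ with probability at most $\delta$. Therefore
$$\mathbb E_{a_t}\sum_jw_j(x)\le5J\delta\qquad\text{for every }x. \tag{5}$$

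**Estimators.** Let $f\in\{u_j,\ell_j\}$. All jumps of $f$ are cuts of $P_{t,j}$, and
$$f(x)=f(n)+\sum_{q<n}\big(f(q)-f(q+1)\big)\mathbf 1(x\le q).$$
Hence $\mathbb E_t\hat f=f(x_t)$. There are at most $6v_{j-1}$ jumps, each of size at most 2, so
$$|\hat f|\le1+2Jm_j\le B_j,\qquad \mathbb E_t\hat f^2\le2+48Jm_jv_{j-1}\le B_j.$$
We have $B_{i+1}=B_i/4$. For a node $\sigma$ at depth $j$, the triangle inequality in $L_\infty$ and in $L_2$ therefore gives
$$|\hat R_t(\sigma)|\le3B_j,\qquad \mathbb E_t\hat R_t(\sigma)^2\le\Big(\sum_{i\ge j}2\sqrt{B_i}\Big)^2\le16B_j.$$

Let $\xi_t$ be either $\hat R_t(\sigma)$ or the round-$t$ estimate $\hat u_j$ of $\sigma$. Using $e^z\le1+z+z^2$ for $|z|\le1$, together with $16B_j\lambda_j=\delta$, we obtain
$$\mathbb E_te^{\pm\lambda_j\xi_t}\le1+\lambda_j(\pm\mathbb E_t\xi_t+\delta). \tag{6}$$
So for either sign, $\exp\big(\lambda_j\sum_{t'\le t}[\pm(\xi_{t'}-\mathbb E_{t'}\xi_{t'})-\delta]\big)$ is a supermartingale. By Markov's inequality and (3),
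$$\Pr\Big(\pm\sum_t(\xi_t-\mathbb E_t\xi_t)>2\delta T\Big)\le e^{-\lambda_j\delta T}\le e^{-\Lambda_j}. \tag{7}$$

**Weights.** Write $R_t(\sigma)=\mathbb E_t\hat R_t(\sigma)$. For an internal node $\rho$, let $H_t(\rho)$ be the average of $R_t(\sigma)$ over its children, in proportion to their weights at the start of round $t$. Put $H_t=0$ at leaves. A node $\sigma$ at depth $j\geq1$ then satisfies
$$R_t(\sigma)=w_j(x_t)+H_t(\sigma), \tag{8}$$
and (5) says that $H_t(\mathrm{root})\le5J\delta$.

Fix $\rho$ at depth $j-1$. Let $Z_t$ be the total weight of its children after round $t$, so that $Z_0=N_j$. Averaging (6) over the children gives
$$\mathbb E_tZ_t\le Z_{t-1}\exp\big(\lambda_j(H_t(\rho)+\delta)\big).$$
By Markov's inequality, with probability at least $1-N_je^{-\Lambda_j}$,
$$\ln Z_T\le\Lambda_j+\lambda_j\sum_t\big(H_t(\rho)+\delta\big).$$
Each child's final weight is at most $Z_T$. On this event, (3) implies
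$$\sum_t\hat R_t(\sigma)\le\sum_tH_t(\rho)+2\delta T\qquad\text{for every child }\sigma\text{ of }\rho. \tag{9}$$

We now take a union bound over all nodes. We require (9), the lower-tail bound (7) for $\hat R_t$, and both tail bounds (7) for $\hat u_j$. The total failure probability is at most
$$\sum_{j=1}^J4N_1\cdots N_j\,e^{-\Lambda_j}=\frac14 .$$
Assume none of these failures occurs. Every parent $\rho$ and child $\sigma$ then satisfy
$$\sum_tR_t(\sigma)\le\sum_tH_t(\rho)+4\delta T .$$
Add these inequalities along a root-to-leaf path and use (8). The intermediate $H_t$ terms cancel, so every leaf satisfies
$$\frac1T\sum_t\sum_jw_j(x_t)\le9J\delta. \tag{10}$$

**Accuracy.** These bounds hold for all leaves simultaneously. They therefore apply to the leaf used for $G(h)$, although it is selected after the last round. For that leaf, (4), (7) and (10) give
$$\Big|G(h)-\frac1T\sum_tg_{j^*}(x_t)\Big|\le11J\delta .$$

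By Theorem 4.1, all but at most $\sum_{j=1}^{J-1}144V/v_j\le288V$ rounds have the property that $g_j$ is $v_j$-close to $h$ for every $1\le j<J$. In such a round, each difference in step 3 has:

- at most $2V\le2v_0$ jumps when $j=1$;
- at most $4v_j+4v_{j-1}=6v_{j-1}$ jumps when $1<j<J$;
- at most $4v_{J-1}$ jumps when $j=J$.

Hence $j^*=J$ and $g_{j^*}=h$ in that round. In the other rounds, $|g_{j^*}-h|\le1$. Condition (3) with $j=1$ implies $288V\le\delta T$. The total error is therefore at most $12J\delta=\varepsilon$, for every $h$.

**Sample complexity.** For $j<J$ we have $S^{1/6}\le v_j\le4\sqrt S$, so Theorem 4.1 gives
$$v_{j-1}^2\ln N_j=O\Big(\frac{S^{3/2}}{v_j}+v_jS^{5/6}\ln(MT)\Big)=O\big(S^{4/3}\ln(MT)\big).$$
For $j=J$, Proposition 3.3(b) gives $v_{J-1}^2\ln|\mathcal H|=O(S^{4/3}\log 2S)$. This obeys the same bound, because $M\ge4\sqrt S$. It follows that
$$v_{j-1}^2\Lambda_j\le v_0^2\ln(16J)+\sum_{i\le j}4^{i-j}v_{i-1}^2\ln N_i=O\big(S^{4/3}\ln(MT)\big).$$
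The right side of (3) is thus
$$\frac{9600Jv_{j-1}^2\Lambda_j}{\delta^3}=O\Big(\frac{J^4S^{4/3}\ln(MT)}{\varepsilon^3}\Big).$$
Both $J$ and $\ln M$ are $O(\log(2S/\varepsilon))$. So (3) holds for every $T$ exceeding a sufficiently large absolute constant times $\varepsilon^{-3}S^{4/3}\log^5(2S/\varepsilon)$. ∎
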